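# Finding a strongly transversal or random low-rank matrix in an arbitrary matrix subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can a low-rank matrix in a given subspace be found at a cost that does not grow with its rank? Nakatsukasa, Soma and Uschmajew showed that the angle θ between the subspace and the tangent space at the matrix governs the local convergence of alternating projections. We show that a bound on the same angle gives a global algorithm. In any real matrix subspace of dimension $d$, all matrices with $\operatorname{rank}\cdot\cos^2\theta$ below an absolute constant can be computed to any accuracy in deterministic quasi-polynomial time. The time is polynomial if this product is at most $d^{-\delta}$ for a fixed $\delta>0$, and it depends neither on the rank nor on the singular values. We also plant an $n\times n$ matrix of rank $r$, with uniformly random singular vectors, in an arbitrary fixed subspace. If $r(d+n)\le n^{2-\delta}$, we compute in polynomial time a list that, with high probability, approximates it with vanishing error. Any accuracy is reached if the subspace is not concentrated on a row or column direction.

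## 1 Introduction

Let $\mathcal M\subseteq\mathbb R^{m\times n}$ be a subspace of dimension $d\ge2$. The *low-rank basis problem* of Nakatsukasa, Soma and Uschmajew [1] is to

$$\text{minimize }\ \operatorname{rank}X_1+\dots+\operatorname{rank}X_d\quad\text{subject to }\ \operatorname{span}\{X_1,\dots,X_d\}=\mathcal M .$$

It contains the sparse basis problem and is therefore NP-hard [2]. A greedy argument reduces it to finding low-rank elements of $\mathcal M$ one at a time.

The analysis in [1] rests on an angle. Let $X=U\Sigma V^T\in\mathcal M$ be a thin SVD of a matrix of rank $r$. The tangent space at $X$ to the matrices of rank $r$ is $\mathcal T_X=\{UA^T+BV^T\}$. Put

$$\cos\theta(X)=\max\{\|\mathcal P_{\mathcal T_X}Y\|_F:\ Y\in\mathcal M,\ Y\perp X,\ \|Y\|_F=1\}.$$

If $\theta(X)>0$, alternating projections started close enough to $X$ converge with asymptotic factor at most $\cos\theta(X)$. How to find a good starting point is left open in [1].

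The global guarantees obtained by algebraic methods mostly concern bounded rank. Extending a method of De Lathauwer [3], Johnston, Lovitz and Vijayaraghavan [4] recover generic matrices of rank $r$ planted in a generic subspace of dimension $c_rmn$. They need time $(mn)^{O(r)}$, and $c_r$ is about $(r+1)!^{-2}$. The constant for $r=1$ was improved in [5]. Larger ranks are treated under algebraic independence conditions by Domanov and De Lathauwer [6], and in the undercomplete case by Koiran and Oliveira [7]. In an arbitrary subspace of $n\times n$ matrices containing a rank-one matrix, an approximate solution can be found in time $\exp(\tilde O(\sqrt n))$ [8, 9].

### 1.1 Our contribution

We give algorithms for arbitrary subspaces whose cost does not depend on the rank. Write $\|X\|_4^4=\operatorname{tr}(XX^TXX^T)$, and define the effective rank

$$\rho(X)=\|X\|_F^4/\|X\|_4^4\le\operatorname{rank}X .$$

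Below, $C$ is a sufficiently large absolute constant, and

$$t(d,\varepsilon)=d^{\,C(1+\log d/\log(1/\varepsilon))}.$$

This is $d^{O(\log d)}$ for constant $\varepsilon$, and $d^{O(1+1/\delta)}$ for $\varepsilon=d^{-\delta}$.

**Theorem 1.** *There are an absolute constant $\varepsilon_0>0$ and a deterministic algorithm with the following property. Given a basis of $\mathcal M$, $0<\varepsilon\le\varepsilon_0$ and $0<\eta\le1/2$, it computes a list of unit matrices in $\mathcal M$ in time $t(d,\varepsilon)\operatorname{poly}(mn,\log(1/\eta))$. Every unit matrix $X\in\mathcal M$ with*

$$\rho(X)\cos^2\theta(X)\le\varepsilon\tag{1}$$

*is within distance $\eta$ of a member of the list.*

Condition (1) is local. Away from $X$, the subspace may contain continuous families of matrices of much lower rank.

For a random matrix we can go beyond (1). If $A_1,A_2,\dots$ is an orthonormal basis of a subspace $\mathcal N\subseteq\mathbb R^{n\times n}$, put

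$$S_L(\mathcal N)=\sum_jA_jA_j^T,\qquad S_R(\mathcal N)=\sum_jA_j^TA_j,\qquad s(\mathcal N)=\max(\|S_L\|,\|S_R\|).$$

These do not depend on the basis, and $\dim\mathcal N/n\le s(\mathcal N)\le\min(\dim\mathcal N,n)$.

**Theorem 2.** *Let $\mathcal N\subseteq\mathbb R^{n\times n}$, $n\ge2$, be any fixed subspace of dimension $d-1$. Let $X=U\Sigma V^T$, where $\Sigma$ is any positive diagonal $r\times r$ matrix with $\|\Sigma\|_F=1$, and $U,V$ are independent, uniformly distributed $n\times r$ matrices with orthonormal columns. Suppose that $0<\varepsilon\le1/2$ and*

$$r(d+n)\log^4n\le\varepsilon^Cn^2 .\tag{2}$$

*Given $\varepsilon$, $0<\eta\le1/2$ and any basis of $\mathcal M=\mathcal N+\operatorname{span}\{X\}$, a randomized algorithm computes a list in time $t(d,\varepsilon)\operatorname{poly}(n,\log(1/\eta))$. With probability at least $1-n^{-10}$:*

*(a) some member of the list is within distance $\varepsilon$ of $X$;*

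*(b) if $s(\mathcal N)\le n/(C\log^2n)$, some member is within distance $\eta$ of $X$.*

If $r(d+n)\le n^{2-\delta}$ and $n$ is large, we may take $\varepsilon=n^{-\delta/(2C)}$, and the time is polynomial. For example, this covers rank $n^{1/2}$ with $d=n^{1.49}$, and rank $n^{0.99}$ with $d=n$. We know of no earlier polynomial-time guarantee for arbitrary $\mathcal N$ when both $r$ and $dr/n$ grow like powers of $n$.

Part (b) needs some hypothesis. If $\mathcal N$ consists of all matrices supported on the first two rows, then $s(\mathcal N)=n$. Rotating these two rows of $X$ changes neither $\mathcal M$ nor the law of $X$.

Appendix A shows that the quasi-polynomial cost in Theorem 1 is necessary for constant $\varepsilon$. We do not prove that the dependence on the rank in (1) or (2) is optimal. Our hypotheses are quantitative, so the theorems do not contain the generic results of [4, 5]. The exponents are large, and we make no claim of practical efficiency.

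### 1.2 Applications

**Low-rank bases.** Combined with the greedy principle of [1], Theorem 1 gives a global guarantee for the basis problem.

**Corollary 3.** *Suppose that $\mathcal M$ has a basis of unit matrices $X_1,\dots,X_d$, of ranks $r_1\le\dots\le r_d$, that satisfy (1) with $\varepsilon\le\varepsilon_0$. Suppose that a lower bound $\beta>0$ on the smallest singular value of $[\operatorname{vec}X_1,\dots,\operatorname{vec}X_d]$ is given, and that $\eta\le\beta/(2\sqrt d)$. Then, within the time bound of Theorem 1, one can compute unit matrices $Y_1,\dots,Y_d\in\mathcal M$ such that each $Y_i$ is within distance $\eta$ of a matrix of rank at most $r_i$, and has distance at least $\beta/(2\sqrt d)$ from $\operatorname{span}\{Y_1,\dots,Y_{i-1}\}$.*

The ranks need not be known, and their sum need not be bounded by $m$ or $n$.

**Block term decompositions.** The slices of a tensor $\sum_iX_i\circ c_i$ with linearly independent vectors $c_i$ span the same space as the $X_i$. Theorem 1 therefore lists every block that satisfies (1), whatever its size.

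### 1.3 Outline and notation

Section 2 reduces the search to a problem about an operator on $\mathcal M\otimes\mathcal M$. Section 3 gives the algorithms, and Section 4 analyzes them. Section 5 proves Theorem 2.

*Notation.* Distances, inner products and the word "unit" refer to the Frobenius norm. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of an operator. The orthogonal projector onto $\mathcal S$ is $\mathcal P_{\mathcal S}$. Outside the appendix, the constants in $O(\cdot)$ and $\lesssim$ are absolute. We count real arithmetic operations and comparisons, and treat symmetric eigendecomposition as a primitive of polynomial cost. Theorem 2 also uses Gaussian samples.

## 2 The abstract problem of finding detached vectors

Let $T$ be a symmetric operator on $\mathbb R^d\otimes\mathbb R^d$ whose range consists of symmetric tensors. We call a unit vector $x$ *$\varepsilon$-detached* if, for some $\kappa>0$,

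$$\|T(x\otimes y)-\kappa\langle x,y\rangle\,x\otimes x\|\le\varepsilon\kappa\|y\|\qquad\text{for all }y\in\mathbb R^d.\tag{3}$$

Nothing is assumed about the action of $T$ within $x^\perp\otimes x^\perp$, where its norm may be far larger than $\kappa$.

**Theorem 4.** *Let $\varepsilon$ be below a suitable absolute constant. Given $T$ and $\varepsilon$, Algorithm 1 below runs in time $t(d,\varepsilon)\log(1/\varepsilon)$. Every $\varepsilon$-detached vector is within distance $O(\varepsilon^{1/4})$ of one of the unit vectors it returns.*

Our operator represents the quartic form $\|Y\|_4^4$. This is the matrix counterpart of the $\ell^4$ norm used for planted sparse vectors in [10, 11, 12]. Define $F$ on $\mathbb R^{m\times n}\otimes\mathbb R^{m\times n}$ by $F(ab^T\otimes ce^T)=cb^T\otimes ae^T$. It is symmetric and orthogonal, it commutes with the exchange of the two factors, and

$$\langle F(Y_1\otimes Y_2),Y_3\otimes Y_4\rangle=\operatorname{tr}(Y_1Y_3^TY_2Y_4^T).$$

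Let $\mathcal P_{\rm sym}$ be the projector onto the symmetric tensors in $\mathcal M\otimes\mathcal M$, and put $T_{\mathcal M}=\mathcal P_{\rm sym}F\mathcal P_{\rm sym}$. We identify $\mathcal M$ with $\mathbb R^d$ by an orthonormal basis. The rank-one methods of [3, 4] use the eigenspace of $T_{\mathcal M}$ for the eigenvalue 1. We use eigenvalues down to order $1/\rho(X)$.

**Lemma 5.** *A unit matrix $X\in\mathcal M$ that satisfies (1) with $\varepsilon\le1$ is $5\sqrt\varepsilon$-detached for $T_{\mathcal M}$.*

*Proof.* Put $\kappa=\|X\|_4^4\le1$, $\mu=\cos\theta(X)$ and $\mathcal W=\mathcal M\cap X^\perp$. Then $\mu^2\le\varepsilon\kappa$ and $\|\mathcal P_{\mathcal W}\mathcal P_{\mathcal T_X}\|=\mu$.

For every unit $Y$, the tensor $F(X\otimes Y)$ lies in $\mathcal T_X\otimes\mathcal T_X$. Its component in $\mathcal W\otimes\mathcal W$ therefore has norm at most $\mu^2$. For unit $Y,Z\in\mathcal W$ we also have

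$$|\langle X^TY,X^TZ\rangle|\le\mu^2,\qquad|\langle YX^T,ZX^T\rangle|\le\mu^2,\qquad|\langle XX^TX,Y\rangle|\le\mu\kappa^{3/4}\le\sqrt\varepsilon\,\kappa .$$

The last bound uses $XX^TX\in\mathcal T_X$ and $\|XX^TX\|_F\le\|X\|_4^3$. These three quantities give the components of $F(X\otimes Y)$ in $X\otimes\mathcal W$, in $\mathcal W\otimes X$ and along $X\otimes X$. Hence $\|T_{\mathcal M}(X\otimes Y)\|\le4\sqrt\varepsilon\kappa$ for unit $Y\in\mathcal W$.

The third quantity also gives both mixed components of $F(X\otimes X)$. Hence $\|T_{\mathcal M}(X\otimes X)-\kappa X\otimes X\|\le3\sqrt\varepsilon\kappa$. The Cauchy–Schwarz inequality combines the two estimates. ∎

## 3 Finding low-rank matrices via spectral windows and convex refinement

### 3.1 Phase I: Computing starting points

We construct matrices that have an approximate common eigenvector whose eigenvalues encode $xx^T$. These matrices need not commute, even approximately. The following lemma finds the eigenvalues nevertheless. It is a deterministic simulation of successive gentle quantum measurements; compare the single-copy tomography of [15].

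**Lemma 6.** *Given symmetric $D\times D$ matrices $A_1,\dots,A_s$ of norm at most 1, and $0<h<1$, one can compute in time $\operatorname{poly}(D,s)\log(2/h)$ a list of vectors in $\mathbb R^s$ with the following property. If a unit vector $\psi$ and $a\in\mathbb R^s$ satisfy*

$$\|A_i\psi-a_i\psi\|\le\frac h{4s(s+1)}\qquad(i=1,\dots,s),$$

*then some listed vector differs from $a$ by at most $h$ in each coordinate.*

*Proof.* For each $u\in\{0,\dots,s\}$, cut the real line into half-open cells at the points $h(\mathbb Z+u/(s+1))$. Let $E_i(I)$ be the spectral projector of $A_i$ for the cell $I$. For every $l$,

$$\sum_{I_1,\dots,I_l}\|E_l(I_l)\cdots E_1(I_1)\|_F^2=D .$$

Build sequences of cells one position at a time, keeping only those whose product has Frobenius norm at least $1/2$. At most $4D$ sequences survive each step, and each has at most $D$ nonzero extensions. Return the vectors of cell midpoints of the surviving sequences of length $s$.

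Each $a_i$ is at distance less than $h/(2(s+1))$ from a cut point for at most one $u$. Choose $u$ for which this happens for no $i$, and let $I_i$ be the cell containing $a_i$. Then $\|E_i(I_i)\psi-\psi\|\le1/(2s)$. Telescoping gives $\|E_l(I_l)\cdots E_1(I_1)\psi\|\ge1/2$ for all $l$, so this sequence survives. ∎

The error in (3) may be a constant, which is far too large for Lemma 6. We reduce it by passing to $k$ tensor factors. Sums of pair interactions such as $H$ below were used for tensor PCA by Hastings [13], and are related to the Kikuchi matrices of [14]. Here we need windows throughout the spectrum, because $x$ need not correspond to the largest eigenvalue.

Let $C_1$ be an absolute constant, fixed in Section 4.1. Put

$$\gamma=C_1\sqrt\varepsilon,\qquad w=\gamma^{-1/4},\qquad h=\sqrt\gamma/d .$$

Let $J\ge4$ be the least integer with $w^{J-3}\ge8000d^5$, and put $k=2J$. Thus $k=O(1+\log d/\log(1/\varepsilon))$. Let $B_1,\dots,B_s$ be an orthonormal basis of the symmetric $d\times d$ matrices.

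> **Algorithm 1: Phase I**
>
> **Input:** $T$ and $\varepsilon$. **Output:** a list of unit vectors.
>
> 1. For each of the at most $d^2$ nonzero spectral projectors $\Pi$ of $T$ for an interval $[u,\infty)$ with $u>0$, form $H=\frac1k\sum_{a<b}\Pi_{ab}$ on $(\mathbb R^d)^{\otimes k}$. Here $\Pi_{ab}$ acts on the factors $a$ and $b$.
> 2. For each $e\in\frac1{100}\mathbb Z\cap[-1,k]$, form the spectral projector $P$ of $H$ for $[e-\frac1{100},e+\frac1{100}]$.
> 3. Apply Lemma 6 to the matrices $A_i=P(B_i\otimes I^{\otimes(k-1)})P$.
> 4. For each vector $a$ obtained, return a leading unit eigenvector of $\sum_ia_iB_i$, with both signs.

### 3.2 Phase II: Refining a starting point

The convergence neighborhood obtained for alternating projections in [1] depends on the smallest nonzero singular value of $X$. We need a neighborhood of constant radius. We therefore replace rank truncation by a search for a matrix $S$ that behaves like the projector $UU^T$.

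> **Algorithm 2: Phase II**
>
> **Input:** a unit matrix $Y\in\mathcal M$ and $\eta$. **Output:** the final iterate, with both signs.
>
> Set $b=1/20$. While $b>\eta/2$:
>
> 1. Find $S\in\mathbb R^{m\times m}$ with
> $$\|SY-Y\|_F\le2b,\qquad\|SZ\|_F\le\tfrac1{10}\|Z\|_F\quad\text{for all }Z\in\mathcal M\cap Y^\perp.\tag{4}$$
> 2. Set $Y\leftarrow\mathcal P_{\mathcal M}(SY)/\|\mathcal P_{\mathcal M}(SY)\|_F$ and $b\leftarrow b/2$.

The conditions (4) are convex, and an SVD provides a separation oracle. If the feasible set contains a ball of radius $b/2$ whose center has Frobenius norm at most $\sqrt m$, the ellipsoid method [18] finds a feasible point in time $\operatorname{poly}(mn,\log(1/b))$. If no point is found within that time, we discard $Y$.

### 3.3 A greedy algorithm for the basis

*Proof of Corollary 3, given Theorem 1.* Compute the list. Define the numerical rank of a member as the least rank of a matrix within distance $\eta$ of it. At step $i$, let $\mathcal S=\operatorname{span}\{Y_1,\dots,Y_{i-1}\}$. Among the members at distance at least $\beta/(2\sqrt d)$ from $\mathcal S$, choose $Y_i$ of least numerical rank.

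Since $\dim\mathcal S<i$, there is a unit vector $c$ with $\sum_{j\le i}c_jX_j\perp\mathcal S$. This combination has norm at least $\beta$, so some $X_j$ with $j\le i$ has distance at least $\beta/\sqrt d$ from $\mathcal S$. Its approximation in the list is admissible and has numerical rank at most $r_j\le r_i$. ∎

## 4 Convergence analysis

### 4.1 Correctness of Phase I

We prove Theorem 4. The running time follows from Lemma 6 with $D=d^k$. Let $x$ satisfy (3). Throughout, $\varepsilon$ and hence $\gamma$ are sufficiently small.

The proof sorts tensors by the number of factors orthogonal to $x$, as in the theory of mean-field Bose gases [16]. It uses exponential weights in the manner of Combes and Thomas [17].

**Step 1: Recentering.** Let $\Pi$ be the spectral projector of $T$ for $[\kappa/2,\infty)$. By (3),

$$\|(I-\Pi)(x\otimes x)\|\le2\varepsilon,\qquad\|\Pi(x\otimes y)\|=\|\Pi(y\otimes x)\|\le2\varepsilon\|y\|\quad(y\perp x).$$

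Put $p=(xx^T)^{\otimes2}$ and $q=(I-xx^T)^{\otimes2}$. Then $\|\Pi-p-q\Pi q\|=O(\varepsilon)$.

Consider $g(u)=\|\Pi(u\otimes u)\|^2$. A unit vector $u$ at angle $\alpha$ from $x$ satisfies

$$g(u)\le\cos^4\alpha+\sin^4\alpha+O(\varepsilon)=1-\tfrac12\sin^22\alpha+O(\varepsilon),$$

whereas $g(x)\ge1-4\varepsilon^2$. A maximizer $x'$ of $g$ on the cap $\alpha\le\pi/4$ thus has $\alpha=O(\sqrt\varepsilon)$. It is an interior point, so $\Pi(x'\otimes x')$ is orthogonal to $x'\otimes y$ and $y\otimes x'$ for all $y\perp x'$.

It suffices to approximate $x'$. We rename it $x$ and redefine $p$ and $q$ accordingly. With $\lambda=g(x)$ and $C_1$ large enough,

$$\Pi=\lambda p+q\Pi q+\Delta,\qquad1-\gamma\le\lambda\le1,\qquad\|\Delta\|\le\gamma,\qquad\Delta p=q\Delta p.\tag{5}$$

**Step 2: A weighted resolvent bound.** Let $\mathcal H_j$ be the span of the product tensors with $j$ factors in $x^\perp$ and $k-j$ factors equal to $x$. These spaces are mutually orthogonal, and $\mathcal H_0$ is spanned by $\psi_0=x^{\otimes k}$. Write

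$$L=\tfrac{\lambda(k-1)}2I-H=L_0+L_1,\qquad L_0=\frac1k\sum_{a<b}\bigl(\lambda(I-p)-q\Pi q\bigr)_{ab},\qquad L_1=-\frac1k\sum_{a<b}\Delta_{ab}.$$

On $\mathcal H_j$ we have

$$\sum_{a<b}q_{ab}=\binom j2I,\qquad\sum_{a<b}(I-p)_{ab}=\Bigl(j(k-j)+\binom j2\Bigr)I\preceq kjI .$$

The operator $L_0$ preserves every $\mathcal H_j$ and vanishes on $\mathcal H_0$. For $1\le j\le J$, its eigenvalues on $\mathcal H_j$ are at least

$$\frac1k\Bigl(\lambda j(k-j)-\gamma\binom j2\Bigr)\ge\frac j3 .$$

By (5), $\Delta=(I-p)\Delta(I-p)+q\Delta p+p\Delta q$. For unit $\phi\in\mathcal H_j$ and $\phi'\in\mathcal H_{j'}$, apply the Cauchy–Schwarz inequality over the pairs $a<b$ to each of the three terms. This gives

$$|\langle\phi',L_1\phi\rangle|\le\gamma\bigl(\sqrt{jj'}+j'/2+j/2\bigr)\le\gamma(j+j').$$

The left side vanishes if $|j-j'|>2$.

For a tensor $\phi$ with components $\phi_j\in\mathcal H_j$, define $\|\phi\|_w=\sum_jw^j\|\phi_j\|$. Since $\gamma w^2=\sqrt\gamma$, we obtain

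$$\|L_1\phi\|_w\le10\sqrt\gamma\,(j+1)\|\phi\|_w\qquad(\phi\in\mathcal H_j).\tag{6}$$

Let $\mathcal K=\mathcal H_1\oplus\dots\oplus\mathcal H_J$, and let $z\in[-1/6,1/6]$. Then $L_0-z\succeq\frac{j+1}{12}I$ on $\mathcal H_j$ for $1\le j\le J$. By (6), $L_1(L_0-z)^{-1}$ has weighted norm at most $120\sqrt\gamma\le1/2$ on $\mathcal K$.

A Neumann series now shows that the compression of $L-z$ to $\mathcal K$ has an inverse $R_z$. It is continuous in $z$, and

$$\|R_z\phi\|_w\le12\|\phi\|_w,\qquad\|L_1R_z\phi\|_w\le240\sqrt\gamma\|\phi\|_w\qquad(\phi\in\mathcal K).\tag{7}$$

Only $L_1$ can produce components outside $\mathcal K$. Hence, with $\zeta=w^{-J}\le\sqrt\gamma$,

$$(L-z)R_z\phi=\phi+c\,\psi_0+\xi,\qquad|c|\le240\sqrt\gamma\|\phi\|_w,\qquad\|\xi\|\le\zeta\|\phi\|_w.\tag{8}$$

Here $\xi$ collects the components with $j>J$.

**Step 3: An approximate eigenvector.** By (5) and (6), $L_1\psi_0\in\mathcal H_2$ and $\|L_1\psi_0\|_w\le10\sqrt\gamma$. Apply (8) to $\phi=L_1\psi_0$. The coefficient $c=c(z)$ is continuous, and $|c(z)|\le2400\gamma<1/6$. By the intermediate value theorem, we may fix $z$ with $z+c(z)=0$. Put

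$$v=-R_zL_1\psi_0\in\mathcal K,\qquad\psi=\psi_0+v .$$

Then $\|v\|_w\le120\sqrt\gamma$. Also $(L-z)\psi=-\xi$, so $\|(L-z)\psi\|\le\zeta$.

One of the centers $e$ in Algorithm 1 is within $1/200$ of $\lambda(k-1)/2-z$. Its projector $P$ satisfies

$$\|(L-z)P\|\le3/200,\qquad\|(I-P)\psi\|\le200\zeta .$$

In particular $\|P\psi\|\ge1/2$. The unit vector $\hat\psi=P\psi/\|P\psi\|$ satisfies

$$\|(L-z)\hat\psi\|\le2\zeta,\qquad\|\hat\psi-\psi_0\|=O(\sqrt\gamma).\tag{9}$$

**Step 4: The rest of the window.** Let $P'=P-\hat\psi\hat\psi^T$. This is an orthogonal projector with $P'\psi=0$. We claim that

$$\|P'\phi\|\le50\zeta\|\phi\|_w\qquad\text{for every tensor }\phi.\tag{10}$$

Thus the window may have large dimension, but apart from $\hat\psi$ it is almost orthogonal to $\mathcal H_j$ for small $j$.

Let $M$ be the maximum of $\|P'\phi\|$ over $\phi\in\mathcal K$ with $\|\phi\|_w\le1$. For such $\phi$, apply $P'$ to (8). Since $P$ commutes with $L$ and $P'\psi_0=-P'v$, we get

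$$P'\phi=P'(L-z)P'R_z\phi+\langle\hat\psi,R_z\phi\rangle P'(L-z)\hat\psi+cP'v-P'\xi .$$

By (7)–(9),

$$M\le\tfrac3{200}\cdot12M+24\zeta+28800\gamma M+\zeta .$$

For small $\gamma$ this yields $M\le50\zeta$, which is (10) on $\mathcal K$. On $\mathcal H_0$, (10) follows from $P'\psi_0=-P'v$. On $\mathcal H_j$ with $j>J$, it follows from $\|\phi\|\le\zeta\|\phi\|_w$. Summing over the components proves the claim.

**Step 5: Reading off $x$.** Let $B$ be symmetric with $\|B\|\le1$, and put $\tilde B=B\otimes I^{\otimes(k-1)}$. This operator changes $j$ by at most one, so $\|\tilde B\psi\|_w\le3w\|\psi\|_w\le6w$. By (10),

$$\|P\tilde BP\hat\psi-\langle\hat\psi,\tilde B\hat\psi\rangle\hat\psi\|=\|P'\tilde B\hat\psi\|\le2(300w\zeta+200\zeta)\le1000w^{1-J}.$$

By the choice of $J$, this is at most $h/(8d^4)\le h/(4s(s+1))$. So Lemma 6 applies to $\hat\psi$.

Define a symmetric matrix $\Gamma$ by $\langle\Gamma,B\rangle=\langle\hat\psi,\tilde B\hat\psi\rangle$. Since $\langle\psi_0,\tilde B\psi_0\rangle=x^TBx$, (9) gives $\|\Gamma-xx^T\|_F=O(\sqrt\gamma)$. One of the matrices in the last step of Algorithm 1 is within $h\sqrt s\le\sqrt\gamma$ of $\Gamma$. As $xx^T$ has spectral gap 1, the leading eigenvector of that matrix is within $O(\sqrt\gamma)=O(\varepsilon^{1/4})$ of $\pm x$. This proves Theorem 4. ∎

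### 4.2 Convergence of Phase II

**Lemma 7.** *Let $X\in\mathcal M$ be a unit matrix with $\cos\theta(X)\le1/20$. If the input of Algorithm 2 satisfies $\sin\angle(X,Y)\le1/20$, it is not discarded, and one of the two outputs is within distance $\eta$ of $X$.*

*Proof.* We show that the inequality $\sin\angle(X,Y)\le b$ is preserved. Let $\mathcal W=\mathcal M\cap X^\perp$. Write $Y=\alpha X+\alpha'E$, with $E\in\mathcal W$ a unit matrix and $0\le\alpha'\le b$.

First consider $S_0=UU^T$. It satisfies $\|S_0Y-Y\|_F\le b$. A unit matrix $Z\in\mathcal M\cap Y^\perp$ has the form $aX+Z'$ with $|a|\le b$ and $Z'\in\mathcal W$. Since $S_0Z'\perp X$,

$$\|S_0Z\|_F^2\le b^2+\cos^2\theta(X)\le2/400 .$$

As $\sqrt2/20+1/40<1/10$, every $S$ within distance $b/2$ of $S_0$ satisfies (4). So a feasible point is found.

Now let $S$ be any solution of (4). The matrix $E-\alpha'Y$ lies in $\mathcal M\cap Y^\perp$ and has norm at most 1. Hence

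$$\|SE\|_F\le\tfrac1{10}+b(1+2b)\le\tfrac16 .$$

The matrix

$$\alpha(S-I)X=(SY-Y)-\alpha'(SE-E)$$

has norm at most $19b/6$, and it lies in $\mathcal T_X$. Since $SY=\alpha X+\alpha(S-I)X+\alpha'SE$,

$$\|\mathcal P_{\mathcal W}(SY)\|_F\le\tfrac1{20}\cdot\tfrac{19}6b+\tfrac16b<\tfrac13b .$$

Also $\|\mathcal P_{\mathcal M}(SY)\|_F\ge\langle SY,Y\rangle\ge9/10$. The new sine is therefore at most $b/2$. At termination it is at most $\eta/2$, so the distance to $\pm X$ is at most $\eta$. ∎

*Proof of Theorem 1.* We may assume $\varepsilon\ge\min(\varepsilon_0,1/d)$, since raising $\varepsilon$ to this value changes the exponent only by a constant. Apply Algorithm 1 to $T_{\mathcal M}$ with parameter $5\sqrt\varepsilon$, and run Algorithm 2 on each output.

Let $X$ satisfy (1). By Lemma 5 and Theorem 4, Phase I returns a matrix within $O(\varepsilon^{1/8})$ of $X$. Moreover $\cos\theta(X)\le\sqrt\varepsilon$. For small $\varepsilon_0$, both numbers are at most $1/20$, and Lemma 7 applies. ∎

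## 5 A random low-rank matrix in an arbitrary subspace

To prove Theorem 2, we delete the row and column directions on which the subspace is concentrated, and verify (3) directly for the resulting quartic form. Put

$$\ell=\log n,\qquad\kappa=\|X\|_4^4\ge1/r,\qquad\omega=r(d+n)\ell^4/n^2\le\varepsilon^C .$$

Then

$$r/n\le\omega/\ell^4,\qquad d/n^2\le\omega\kappa/\ell^4,\qquad\kappa n\ge\ell^4/\omega.\tag{11}$$

Taking $C$ large makes $\omega$ small and $n$ large. "With high probability" means with probability $1-O(n^{-12})$.

### 5.1 A moment bound

Let $(L_{ab})$ be an array of matrices of a common size. Each of the indices $a$ and $b$ can be appended to the row index or to the column index. This gives four block matrices, which we call its flattenings. Let $N_1$ be the larger norm of the two flattenings with $a,b$ on the same side. Let $N_2$ be the larger norm of the other two.

The next lemma combines two known devices: comparison with Gaussian matrices [21], and iteration of the noncommutative Khintchine inequality [22].

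**Lemma 8.** *Let $n/2\le n_1,n_2\le n$. Let $Z$ be a random $n_1\times n_2$ matrix whose law is invariant under orthogonal multiplication on either side, with $\|Z\|_F\le1$ and $\|Z\|\le\sigma\le1$. Let the $L_{ab}$ have at most $n^4$ rows and columns. Then, for $p\ge\ell$,*

$$\Bigl(\mathbb E\Bigl\|\sum_{a,b}Z_{ab}L_{ab}\Bigr\|^p\Bigr)^{1/p}\lesssim\frac pn\,(N_1+\sigma N_2).$$

*Proof.* Condition on the singular values, and let $\Lambda$ be the $u\times u$ diagonal matrix of the nonzero ones. Let $G_i$ be independent standard Gaussian $n_i\times u$ matrices, with orthogonal polar factors $U_i$. Then $Z$ has the law of $U_1\Lambda U_2^T$.

By rotation invariance, $\mathbb E[G_i\mid U_i]=c_iU_i$, where $uc_i$ is the expected nuclear norm of $G_i$. Hölder's inequality, with $\mathbb E\|G_i\|_F^2=n_iu$ and $\mathbb E\|G_i\|_4^4\le3n_i^2u$, gives $c_i\ge\sqrt{n_i/3}$. By Jensen's inequality, we may replace $Z$ by $(6/n)G_1\Lambda G_2^T$.

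For independent standard Gaussians $g_i$ and matrices $B_i$ of size $n^{O(1)}$, integrating the tail bound in [20, Theorem 4.1.1] gives

$$\Bigl(\mathbb E\Bigl\|\sum g_iB_i\Bigr\|^p\Bigr)^{1/p}\lesssim\sqrt p\,\Bigl(\Bigl\|\sum B_iB_i^T\Bigr\|^{1/2}+\Bigl\|\sum B_i^TB_i\Bigr\|^{1/2}\Bigr).$$

The two terms on the right are the norms of the block row and the block column formed from the $B_i$. Apply this first to $G_1$, and then to $G_2$ in each of the two resulting block matrices. We obtain four matrices, each the Kronecker product of a flattening of $(L_{ab})$ with a reshaping of $\Lambda$. The latter has norm $\|\Lambda\|_F$ if both indices are on the same side, and $\|\Lambda\|$ otherwise. ∎

We take $p=\lceil12\ell\rceil$. By Markov's inequality, a bound on the $L^p$ norm then holds with high probability, up to a constant factor. We need two special cases.

First, let $\mathcal L$ be a linear map into a Euclidean space of dimension at most $n^2$. Every flattening has norm at most the Hilbert–Schmidt norm $\|\mathcal L\|_F$, so

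$$\bigl(\mathbb E\|\mathcal L(Z)\|^p\bigr)^{1/p}\lesssim p\,\|\mathcal L\|_F/n.\tag{12}$$

Second, let $n_1=n_2=n$. Suppose that $c\mapsto\sum c_jA_j$ is a contraction and that $\|\sum A_j^TA_j\|\le s\le2n$. The map $c\mapsto Z^T\sum c_jA_j$ has coefficients $L_{ab}[(b',e),j]=\delta_{bb'}A_j[a,e]$. In a flattening, the index $b$ contributes a factor $\sqrt n$ on the row side and 1 on the column side. The index $a$ contributes at most 1 on the row side and $\sqrt s$ on the column side. Thus, with high probability,

$$\max_{\|c\|=1}\Bigl\|Z^T\sum c_jA_j\Bigr\|_F\lesssim\ell\sqrt{(1+\sigma^2s)/n}.\tag{13}$$

The transposed statement holds as well.

### 5.2 Deleting heavy directions

The directions to be deleted must be computed from $\mathcal M$, which depends on $X$. We hide this dependence by adding Gaussian noise, as is done in differentially private PCA [19]. Let $G_L,G_R$ be independent standard Gaussian elements of the Euclidean space of symmetric $n\times n$ matrices.

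> **Algorithm 3: Search after trimming**
>
> **Input:** $\mathcal M$, $\varepsilon$ and $\eta$. **Output:** a list of unit matrices.
>
> For each power of two $\tau\in[1,n]$, repeat $\lceil20\ell\rceil$ times with fresh noise:
>
> 1. Let $P_L$ be the spectral projector of $S_L(\mathcal M)+\tau G_L/(6\sqrt n)$ for $(-\infty,3\tau/2]$. Define $P_R$ likewise.
> 2. With $\mathcal R(Y)=P_LYP_R$, form $T=\mathcal P_{\rm sym}(\mathcal R\otimes\mathcal R)F(\mathcal R\otimes\mathcal R)\mathcal P_{\rm sym}$.
> 3. Run Algorithm 1 on $T$ with parameter $\varepsilon^{C/8}$. Return its outputs and their refinements by Algorithm 2.

For the analysis, fix a power of two $\tau$ with

$$\tfrac12\omega^{1/4}\kappa n/\ell^2\le\tau\le\omega^{1/4}\kappa n/\ell^2 .$$

It lies in $[1,n]$ by (11).

**Lemma 9.** *Let $P_L,P_R$ be fixed orthogonal projectors whose kernels have dimension at most $d/\tau$. Suppose that $\|P_LS_L(\mathcal N)P_L\|\le2\tau$ and $\|P_RS_R(\mathcal N)P_R\|\le2\tau$. Then, with high probability, $X$ is $O(\omega^{1/4})$-detached for the operator $T$ of step 2.*

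*Proof.* Write $Y'=\mathcal R(Y)$. By (11), $d/(\tau n)\lesssim\omega^{3/4}/\ell^2$. In particular, both projectors have rank at least $n/2$.

Apply (13) to $Z=UV^T/\sqrt r$ and the matrices $y_je_1^T$, where the $y_j$ form an orthonormal basis of $\ker P_L$. This gives

$$\|(I-P_L)U\|\lesssim\ell\sqrt{(r+d/\tau)/n}\lesssim\omega^{3/8}.$$

The same bound holds for $(I-P_R)V$. Hence $\|X-X'\|_4\le\frac12\|X\|_4$, and $\kappa'=\|X'\|_4^4$ lies in $[\kappa/16,\kappa]$. By (12),

$$\nu:=\|\mathcal P_{\mathcal N}X\|_F\lesssim\ell\sqrt d/n\le\sqrt{\omega\kappa}.\tag{14}$$

Let $A_1,\dots,A_{d-1}$ be an orthonormal basis of $\mathcal N$, and put $A_0=X$. The Gram matrix of $A_0,\dots,A_{d-1}$ is within $\nu$ of the identity in spectral norm. We may therefore check (3) in these coordinates, at the cost of a constant factor.

Consider the $d\times d^2$ matrix with entries

$$K_{j,(i,l)}=\langle F(X'\otimes A_j'),A_i'\otimes A_l'\rangle=\operatorname{tr}(X'A_i'^TA_j'A_l'^T).$$

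Its entry at $i=j=l=0$ is $\kappa'$. The array $\kappa'\langle X,A_j\rangle\langle X,A_i\rangle\langle X,A_l\rangle$ has the same entry there, and its other entries have total Euclidean norm $O(\kappa\nu)$. It remains to bound the other blocks of $K$ by $O(\omega^{1/4}\kappa)$. We sort them by the set of nonzero indices.

*(i) Exactly one index is nonzero.* Each such block is a vector of norm $\|\mathcal P_{\mathcal N}(X'X'^TX')\|_F$. The matrix $X'X'^TX'$ has Frobenius norm at most $\kappa^{3/4}$. Its law is invariant under orthogonal maps of the ranges of $P_L$ and $P_R$. By (12), the block has norm $\lesssim\kappa^{3/4}\ell\sqrt d/n\le\sqrt\omega\,\kappa$.

*(ii) The index $j$ and exactly one of $i,l$ are nonzero.* These two blocks are the Gram matrices of the families $X'^TA_j'$ and $A_j'X'^T$. We have $X'^TA_j'=P_RX^TA_j'$, and similarly for the second family. By (13) with $s=2\tau$, both blocks have norm $\lesssim\ell^2\tau/n\le\omega^{1/4}\kappa$.

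*(iii) The indices $i,l$ are nonzero and $j=0$.* An entry has the form $\operatorname{tr}(XA^TXB^T)$ with fixed $A,B$ of Frobenius norm at most 1. Expand $X=\sum_a\sigma_au_av_a^T$ in both places. The diagonal terms sum to

$$\sum_a\sigma_a^2\langle u_av_a^T,A\rangle\langle u_av_a^T,B\rangle .$$

By Hölder's inequality and (12) with exponent $2p$, this has $L^p$ norm $\lesssim\ell^2/n^2$.

For $I\subseteq\{1,\dots,r\}$, let $X_I$ be the corresponding part of the expansion. The remaining terms sum to four times the average of $\operatorname{tr}(X_IA^TX_{I^c}B^T)$ over all $I$. Condition on the singular vectors indexed by $I^c$. Then $X_I$ has an invariant law on their orthogonal complements, which have dimension at least $n/2$. By (12), the conditional $L^p$ norm of the trace is $\lesssim(\ell/n)\|A^TX_{I^c}B^T\|_F$.

The map $Z\mapsto A^TZB^T$ has Hilbert–Schmidt norm at most 1, so a second use of (12) gives $\ell^2/n^2$ again. The block is a vector with fewer than $d^2$ entries. By Minkowski's inequality, its norm is $\lesssim d\ell^2/n^2\le\omega\kappa$ in $L^p$.

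*(iv) All three indices are nonzero.* The block equals $\sum_{a,b}X_{ab}L_{ab}$, where

$$L_{ab}[j,(i,l)]=\sum_{c,e}A_l'[a,c]\,A_j'[e,c]\,A_i'[e,b].$$

The array $A_j'[a,b]$ has norm at most 1 as a map between $j$ and $(a,b)$. It has norm at most $\sqrt{2\tau}$ as a map between $a$ and $(j,b)$, or between $b$ and $(j,a)$.

Read each flattening as a map from the side containing $j$ to the other side. It is the composition of three maps, each tensored with an identity:

- $j\to(e,c)$;
- either $(a,c)\to l$ or $c\to(a,l)$;
- either $(e,b)\to i$ or $e\to(b,i)$.

Thus all four flattenings have norm at most $2\tau$. By Lemma 8, the block has norm $\lesssim\ell\tau/n\le\omega^{1/4}\kappa$.

Only a bounded number of estimates were used, so they hold simultaneously with high probability. ∎

### 5.3 Proof of Theorem 2

Consider first an ideal trial, in which step 1 of Algorithm 3 uses $\mathcal N$ in place of $\mathcal M$. Its projectors are independent of $X$.

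With probability at least $1-2e^{-n/2}$, both $G_L$ and $G_R$ have norm at most $3\sqrt n$, so the noise has norm at most $\tau/2$. The quadratic form of $S_L(\mathcal N)$ is then at most $2\tau$ on unit vectors in the range of $P_L$, and at least $\tau$ on unit vectors in its kernel. Since $\operatorname{tr}S_L(\mathcal N)<d$, the kernel has dimension at most $d/\tau$. The same holds for $P_R$, so Lemma 9 applies.

By Markov's inequality, all $X$ outside a set of probability $O(n^{-12})$ satisfy (14) and are $O(\omega^{1/4})$-detached with probability at least $3/4$ over the noise of the ideal trial. Fix such an $X$.

Let $\hat X$ be the normalization of $X-\mathcal P_{\mathcal N}X$. Then

$$S_L(\mathcal M)=S_L(\mathcal N)+\hat X\hat X^T,\qquad S_R(\mathcal M)=S_R(\mathcal N)+\hat X^T\hat X .$$

Both shifts have Frobenius norm $\|\hat X\|_4^2\lesssim(\kappa^{1/4}+\nu)^2\lesssim\sqrt\kappa$. Shifting a standard Gaussian vector by $y$ changes its law by at most $\|y\|$ in total variation. The laws of the projectors in the actual and the ideal trial therefore differ by

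$$O(\sqrt{\kappa n}/\tau)=O\bigl(\ell^2\omega^{-1/4}(\kappa n)^{-1/2}\bigr)=O(\omega^{1/4}),$$

which is at most $1/4$.

For large $C$, each actual trial thus makes $X$ an $\varepsilon^{C/8}$-detached vector with probability at least $1/2$. With high probability, one of the repetitions succeeds. Theorem 4 then gives an output within $O(\varepsilon^{C/32})\le\min(\varepsilon,1/20)$ of $X$. This proves (a). The time bound follows because (2) implies $\log(1/\varepsilon)=O(\log n)$.

For (b), note that $\|\mathcal P_{\mathcal T_X}A\|_F^2\le\|U^TA\|_F^2+\|AV\|_F^2$. Apply (13) and its transpose to $Z=UV^T/\sqrt r$ and an orthonormal basis of $\mathcal N$. With high probability,

$$\|\mathcal P_{\mathcal T_X}\mathcal P_{\mathcal N}\|^2\lesssim\ell^2\,\frac{r+s(\mathcal N)}n .$$

Every element of $\mathcal M\cap X^\perp$ has the form $A-\langle A,X\rangle X$ with $A\in\mathcal N$. It has the same component normal to $\mathcal T_X$ as $A$, and its tangential component is no larger. Hence $\cos\theta(X)\le\|\mathcal P_{\mathcal T_X}\mathcal P_{\mathcal N}\|$.

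Under the hypothesis of (b), this is at most $1/20$, and Lemma 7 gives accuracy $\eta$. The total failure probability is $O(n^{-12})\le n^{-10}$. ∎

## Appendix A. Quasi-polynomial cost is necessary for constant ε

The construction uses the symmetries of tensor powers of stabilizer states, studied by Gross, Nezami and Walter [23]. Implied constants here depend on $\varepsilon$.

**Proposition 10.** *Fix $\varepsilon>0$.*

*(a) There are subspaces of arbitrarily large dimension $d$ that contain $d^{\Omega(\log d)}$ unit rank-one matrices satisfying (1), at mutual distance at least 1.*

*(b) Under the exponential time hypothesis, no algorithm with running time $n^{o(\log n)}$ distinguishes rational subspaces of $\mathbb R^{n\times n}$ that contain a rank-one matrix satisfying (1) from those that contain no rank-one matrix.*

*Proof.* Fix $t\ge3$ with $2^{2-t}\le\varepsilon$. Let $G=\mathbb F_2^N$ and $n=2^{Nt}$, and identify $n\times n$ matrices with functions on $G^{2t}$. For $h\in\mathbb F_2^{2t}$ of even weight, define

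$$(\tau_hu)_i=u_i+h_i\sum_jh_ju_j .$$

Let $\mathcal M$ consist of the functions invariant under all $\tau_h$. Vectors $h$ of weight two give the transpositions, so these functions are symmetric.

Let $f$ be a quadratic form on $G$. Its polarization is alternating, so $\sum_if((\tau_hu)_i)=\sum_if(u_i)$. Hence $\mathcal M$ contains the unit rank-one matrix $X_f(u)=n^{-1}\prod_i(-1)^{f(u_i)}$.

To bound $\theta(X_f)$, multiply entrywise by the signs of $X_f$. This is an orthogonal scaling of rows and columns that preserves $\mathcal M$, so we may assume $f=0$. The tangent space is then spanned by the characters $\xi\in G^{2t}$ that vanish on the first $t$ or on the last $t$ positions. Call this set $\Omega$.

Let $Z\in\mathcal M$ be a unit matrix orthogonal to $X_0$. Its squared Fourier coefficients form a probability distribution $\pi$ on the nonzero characters. Each $\tau_h$ is a symmetric involution, so it preserves $\pi$.

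Choose $h$ uniformly among the vectors of even weight, and put $y=\sum_jh_j\xi_j$. If $y=0$, then $\tau_h\xi=\xi$. For nonzero $\xi\in\Omega$, this case has probability at most $1/2$, because $h\mapsto y$ is a nonzero linear map. If $y\ne0$ and $\tau_h\xi$ vanishes on one half of the positions, then on that half $h$ is the indicator of the support of $\xi$. This has probability at most $2\cdot2^{-t}$. Therefore

$$\pi(\Omega)\le\tfrac12\pi(\Omega)+2^{1-t},$$

and $\cos^2\theta(X_f)\le2^{2-t}\le\varepsilon$.

There are $2^{N(N+1)/2}$ quadratic forms, while $d\le2^{2Nt}$. A nonzero quadratic form has bias at most $1/2$ in absolute value, so distinct $X_f$ have inner product at most $1/4$. This proves (a).

For (b), take an instance of positive 1-in-3 SAT with $N(N+1)/2$ variables. Under the exponential time hypothesis, this problem needs time $2^{\Omega(N^2)}$, by sparsification [24] and the standard linear-size reduction. Identify the variables with the vectors of weight one or two in $G$. A quadratic form can take arbitrary values on these vectors. Add to the definition of $\mathcal M$ the linear equations

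$$Z(u,u,\cdot)=Z(0,0,\cdot),\qquad Z(a,\cdot)+Z(b,\cdot)+Z(c,\cdot)=Z(0,\cdot),$$

for all $u\in G$ and all clauses $\{a,b,c\}$.

A satisfying assignment gives a matrix $X_f$ in the smaller subspace, and passing to a subspace cannot increase $\cos\theta$. Conversely, a symmetric tensor whose middle flattening has rank one is a multiple of some $\varphi^{\otimes2t}$. The first equations allow us to scale $\varphi$ so that $\varphi(0)=1$ and all its entries are $\pm1$. The clause equations then say that each clause contains exactly one entry $-1$.

The subspace can be constructed in time $\operatorname{poly}(n)$, and $2^{\Omega(N^2)}=n^{\Omega(\log n)}$. ∎
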